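\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}

\begin{document}

\title{Neighborhood Sufficiency on Combinatorial Complexes: A One-Step Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Color refinement is the usual measure of what a topological neural network can distinguish. On a combinatorial complex it reads four neighborhoods of each cell. Chen, Shao, Ge, Chen and Yu proved that lower and upper adjacency suffice when the complexes satisfy coverage conditions and the initial colors record the boundary and co-boundary sizes. Their proof uses a reconstruction lemma, an intermediate refinement rule, and two inductions that each compare a pair of runs. In this paper, we prove their theorem in one paragraph. A known count, applied to a single color class, shows that the full and reduced updates are the same map on partitions. The proof covers every iteration, allows arbitrary additional cell features, and needs no lemma. We also show that coverage is necessary for this equality of maps. Separately, we prove that the two tests have the same final distinguishing power on all finite regular cell complexes, covered or not.
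\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} data sets contain relations among more than two objects, such as the rings of a molecule or the faces of a mesh. Topological neural networks represent these relations by cells and pass messages between them. Combinatorial complexes~\cite{hajij} give one language for the graphs, hypergraphs and simplicial complexes on which such networks operate.

The Weisfeiler--Leman (WL) test bounds the distinguishing power of message passing on graphs~\cite{xu,morris}. Its topological versions~\cite{mpsn,cwn} let a cell read its boundary, its co-boundary, and its lower and upper neighbors. Each of these is a separate message channel in a network, so it is useful to know which can be omitted.

Chen et al.~\cite{chen} studied this question for the Combinatorial Complex Weisfeiler--Leman (CCWL) test. Their main theorem~\cite[Theorem~15]{chen} says that, under coverage conditions, the boundary and co-boundary channels can both be omitted. Their proof recovers the two channels one after the other. In each case an induction carries multiset equalities from the colors of a restricted run to those of the full run.

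We avoid comparing runs by applying both updates to the same partition. Our contributions are the following.

\begin{itemize}
\item \textbf{A one-step proof.} We prove the sufficiency theorem at full strength, directly from the definitions (Theorem~\ref{thm:main}).
\item \textbf{Necessity of the assumptions.} The two updates agree for all cell features only on covered complexes (Proposition~\ref{prop:converse}). An example shows that the assumption on initial colors is also needed.
\item \textbf{Relaxed coverage.} If only the final verdict matters, maximal cells need not be boundary-covered (Theorem~\ref{thm:weak}). This includes all simplicial and regular cell complexes. Relaxing coverage was left as future work in~\cite{chen}.
\end{itemize}

\section{Related Work}

This section recalls the known neighborhood reductions and identifies the ideas that we borrow.

\subsection{Expressive Power of Topological Neural Networks}

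Bodnar et al.\ showed that the boundary and upper neighborhoods suffice on simplicial complexes~\cite{mpsn} and on regular cell complexes~\cite{cwn}. Choi, Kim and Yun~\cite{choi} proved a version for graded posets. The boundary and co-boundary also suffice~\cite{wang,baris}, and Baris~\cite{baris} showed that this choice costs a factor of two in the number of iterations in the worst case. Table~\ref{tab:overview} lists these results. For the lower and upper neighborhoods, the only earlier proof we know is that of~\cite{chen}.

\begin{table}[htbp]
\scriptsize
\centering
\caption{Pairs of neighborhoods that match the full test.}
\label{tab:overview}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
\textbf{Neighborhoods} & \textbf{Domain} & \textbf{Agreement} & \textbf{Source}\\
\midrule
Boundary, upper & Simplicial, cellular & Final & \cite{mpsn,cwn}\\
Boundary, co-boundary & Graded posets & Final & \cite{baris}\\
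Lower, upper & Covered complexes & Each iteration & \cite{chen}, Thm.~\ref{thm:main}\\
Lower, upper & Simplicial, cellular & Final & Cor.~\ref{cor:cell}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof Techniques for Neighborhood Reduction}

The count in our proof is not new. Bodnar et al.~\cite{mpsn,cwn} recover co-boundary colors from upper adjacency by dividing out repetitions, and Chen et al.~\cite{chen} do this in both directions. Treating color refinement as an operation on partitions is also classical; see, for example, \cite{mckay}. Our simplification is that, in this language, the count is the whole proof. In the proof of Theorem~\ref{thm:weak} we also use a known way of rebuilding adjacency multisets from incidence multisets, as in~\cite[Theorem~4.1]{baris}.

\section{Preliminaries}

This section fixes the setting of~\cite{chen}, first the complexes and then the two refinement rules.

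\subsection{Combinatorial Complexes}

\begin{Definition}[\textbf{Combinatorial Complex}]
A combinatorial complex $\CC=(\mathrm S,\mathrm C,\rk)$ consists of a finite set $\mathrm S$, a family $\mathrm C$ of subsets of $\mathrm S$ called cells, and a function $\rk:\mathrm C\to\mathbb Z_{\ge0}$ that is monotone under inclusion. All singletons are cells of rank $0$.
\end{Definition}

As in~\cite{chen}, the boundary relation $\prec$ joins consecutive ranks, so $\delta\prec\sigma$ implies $\rk(\sigma)=\rk(\delta)+1$. Our proofs use only this property and finiteness. They therefore apply to face posets of finite regular cell complexes as well.

\begin{Definition}[\textbf{Neighborhoods}]
The boundary and co-boundary of a cell $\sigma$ are
\[
\Bd(\sigma)=\{\delta:\delta\prec\sigma\},\qquad
\Co(\sigma)=\{\delta:\sigma\prec\delta\}.
\]
Its lower and upper pairs are
\begin{align*}
P_\downarrow(\sigma)&=\{(\tau,\delta):\delta\in\Bd(\sigma),\ \tau\in\Co(\delta)\setminus\{\sigma\}\},\\
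P_\uparrow(\sigma)&=\{(\tau,\delta):\delta\in\Co(\sigma),\ \tau\in\Bd(\delta)\setminus\{\sigma\}\}.
\end{align*}
In such a pair, $\tau$ is a lower or upper neighbor of $\sigma$, and $\delta$ is called the bridge.
\end{Definition}

\begin{Definition}[\textbf{Coverage}]
A complex is covered if $|\Co(\delta)|\ne1$ and $|\Bd(\delta)|\ne1$ for every cell $\delta$.
\end{Definition}

These are the coverage conditions of~\cite[Definition~12]{chen}. There, $\sigma$ is boundary-covered if each $\delta\in\Bd(\sigma)$ also lies in the boundary of another cell of the same rank as $\sigma$. This holds for all $\sigma$ exactly when no $\Co(\delta)$ is a singleton. Dually, all cells are co-boundary-covered exactly when no $\Bd(\delta)$ is a singleton.

\subsection{Combinatorial Complex Weisfeiler--Leman}

To compare $\CC_1$ and $\CC_2$, we color the disjoint union of their cell sets. A coloring $c$ gives each cell four multisets:
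\begin{align*}
c_\Bd(\sigma)&=\ms{c(\delta):\delta\in\Bd(\sigma)},\\
c_\Co(\sigma)&=\ms{c(\delta):\delta\in\Co(\sigma)},\\
c_\downarrow(\sigma)&=\ms{(c(\tau),c(\delta)):(\tau,\delta)\in P_\downarrow(\sigma)},\\
c_\uparrow(\sigma)&=\ms{(c(\tau),c(\delta)):(\tau,\delta)\in P_\uparrow(\sigma)}.
\end{align*}

\begin{Definition}[\textbf{Full and Reduced CCWL}]
The full and reduced updates are
\begin{align*}
F(c)(\sigma)&=\mathrm{HASH}\big(c(\sigma),c_\Bd(\sigma),c_\Co(\sigma),c_\downarrow(\sigma),c_\uparrow(\sigma)\big),\\
R(c)(\sigma)&=\mathrm{HASH}\big(c(\sigma),c_\downarrow(\sigma),c_\uparrow(\sigma)\big),
\end{align*}
where $\mathrm{HASH}$ is injective. A color class is balanced if it has equally many cells in $\CC_1$ and $\CC_2$. Started from $c$, the full test distinguishes the complexes at iteration $t$ if $F^t(c)$ has an unbalanced class. The reduced test uses $R^t(c)$ instead.
\end{Definition}

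Renaming colors does not affect which cells have equal inputs to $\mathrm{HASH}$. We therefore identify a coloring with its partition into classes and regard $F$ and $R$ as maps on partitions.

\begin{Definition}[\textbf{Admissible Coloring}]
A coloring is admissible if $|\Bd(\cdot)|$ and $|\Co(\cdot)|$ are constant on each class.
\end{Definition}

The theorem of~\cite{chen} assumes the initial coloring $\sigma\mapsto(\rk(\sigma),|\Bd(\sigma)|,|\Co(\sigma)|)$. It is admissible, and it remains so when cell features are appended.

\section{Methods}

Section~\ref{sec:main} contains the complete proof of the sufficiency theorem. The other two subsections are supplements, which examine its assumptions and then relax coverage.

\subsection{Sufficiency of Lower and Upper Adjacency}
\label{sec:main}

\begin{Theorem}[Chen et al.~\cite{chen}]
\label{thm:main}
Let $\CC_1$ and $\CC_2$ be covered, and let $c$ be admissible. Then $F^t(c)=R^t(c)$ for every $t\ge0$. In particular, the full and reduced tests distinguish the same complexes at the same iterations.
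\end{Theorem}

\begin{proof}
Let $X$ be a class of $c$, whose cells each have $p$ boundary cells and $q$ co-boundary cells. For any cell $\sigma$, choosing first $\delta$ and then $\tau\ne\sigma$ gives
\begin{align}
\big|\{(\tau,\delta)\in P_\downarrow(\sigma):\delta\in X\}\big|&=(q-1)\,|\Bd(\sigma)\cap X|,\label{eq:down}\\
\big|\{(\tau,\delta)\in P_\uparrow(\sigma):\delta\in X\}\big|&=(p-1)\,|\Co(\sigma)\cap X|.\label{eq:up}
\end{align}
The left sides can be read from $c_\downarrow(\sigma)$ and $c_\uparrow(\sigma)$, and coverage says that $p,q\ne1$. As $X$ is arbitrary, cells that agree in $c_\downarrow$ and $c_\uparrow$ also agree in $c_\Bd$ and $c_\Co$. Hence $F(c)=R(c)$. This partition refines $c$, so it is again admissible, and the argument repeats.
\end{proof}

\textbf{Remark.} The proof in~\cite{chen} first writes $\Bd(\sigma)$ and $\Co(\sigma)$ as unions of bridge sets (Lemma~13 there). It then compares a three-neighborhood run with the full run by induction (Lemma~14). Finally it compares the reduced run with the full run by a second induction (Theorem~15). Each induction must transfer the five inputs of $\mathrm{HASH}$ from one coloring to another. The proof above has only one coloring, so there is nothing to transfer. It also needs neither the union formulas nor the three-neighborhood rule.

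\subsection{Necessity of the Assumptions}

Coverage entered the proof only to make $p-1$ and $q-1$ nonzero. When one of these factors vanishes, an update can lose information.

\begin{Proposition}
\label{prop:converse}
If $\CC$ is not covered, then two copies of $\CC$ have an admissible coloring $c$, which also determines ranks, such that $F(c)\ne R(c)$.
\end{Proposition}

\begin{proof}
Choose $\delta$ and $\sigma$ with $\Co(\delta)=\{\sigma\}$ or $\Bd(\delta)=\{\sigma\}$. Let each cell form a class with its copy, except that $\delta$ and its copy form two singleton classes. The cell $\delta$ is not a bridge for $\sigma$, and its rank differs from that of $\sigma$, so it occurs in no lower or upper pair of $\sigma$. Thus $R$ keeps $\sigma$ with its copy. The update $F$ reads the color of $\delta$ and separates them.
\end{proof}

\textbf{Example 1 (Ranks alone are not enough).} We give two covered complexes, each with ten vertices and ten $1$-cells, in which $\prec$ is inclusion. The first has vertex set $\mathbb Z_{10}$ and $1$-cells $\{i,i+1,i+2\}$. The second has vertices $1,2,3,4$ and $x_{ij}=x_{ji}$ for $1\le i<j\le4$. Its $1$-cells are the six sets $\{i,j\}$ and the four sets $\{i\}\cup\{x_{ij}:j\ne i\}$.

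Every vertex has six upper pairs and every $1$-cell has six lower pairs. Grouped by bridge, the count is $2+2+2$ in the first complex, and $3+3$ or $3+1+1+1$ in the second. The partition by rank is therefore fixed by $R$, and its classes are balanced. Started from this partition, the reduced test never distinguishes the complexes. The full test does so at iteration $1$, because the boundary sizes differ.

\subsection{Generalization to Simplicial and Cellular Complexes}

Call a cell \emph{free} if it has exactly one co-boundary cell, and \emph{maximal} if it has none. Coverage forbids free cells. It thus excludes a graph with a leaf, or a ring lifting in which some edge lies in exactly one ring. We now show that free cells directly below maximal cells do not affect the final verdict.

\begin{Definition}[\textbf{Weak Coverage}]
A complex is weakly covered if (i) no cell has exactly one boundary cell, and (ii) only maximal cells have free boundary cells.
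\end{Definition}

Write $c\sqsubseteq d$ if $c$ refines $d$. In that case the $d$-color of a cell is a function of its $c$-color, so
\begin{equation}
\label{eq:mono}
c\sqsubseteq d\quad\Longrightarrow\quad F(c)\sqsubseteq F(d)\sqsubseteq R(d).
\end{equation}
A union of balanced classes is balanced. Hence, from any initial coloring, the full test distinguishes every pair that the reduced test does.

\begin{Theorem}
\label{thm:weak}
Let $\CC_1$ and $\CC_2$ be weakly covered, and start both tests from an admissible coloring $c_0$. The full test distinguishes the complexes at some iteration if and only if the reduced test does.
\end{Theorem}

\begin{proof}
Suppose that the reduced test never distinguishes them, and let $c$ be its final partition. Then $c$ is admissible and its classes are balanced. Since $R(c)=c$, the color $c(\sigma)$ determines $c_\downarrow(\sigma)$ and $c_\uparrow(\sigma)$. Define the \emph{type} of a cell by
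\[
d(\sigma)=(c(\sigma),c_\Bd(\sigma)).
\]
We claim that every class $T$ of $d$ is balanced and that $|\Co(\sigma)\cap T|$ depends only on $c(\sigma)$. Let $(x,M)$ be the type of the cells in $T$. By admissibility, being free is a property of colors. Note that \eqref{eq:down} and \eqref{eq:up} hold for every admissible coloring, without coverage.

\emph{Case 1: $M$ contains no free color.} By \eqref{eq:down}, all cells of color $x$ have the same multiset of non-free boundary colors, which must be $M$. They all have $|M|$ boundary cells, so they all lie in $T$. Thus $T$ is a class of $c$ and is balanced. The rest of the claim follows from \eqref{eq:up} and (i).

\emph{Case 2: $M$ contains a free color $y$, with multiplicity $m\ge1$.} Let $\eta$ have color $y$, and write $\Co(\eta)=\{\delta\}$. The multiset $c_\uparrow(\eta)$ is nonempty by (i). It displays the color of $\delta$ and the colors of all boundary cells of $\delta$ other than $\eta$. Hence $y$ determines the type of $\delta$. Some cell of color $y$ has its co-boundary cell in $T$, so all of them do.

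In each complex, the number of cells of color $y$ is therefore $m$ times the number of cells of $T$, and $T$ is balanced. If $c(\sigma)=y$, then $|\Co(\sigma)\cap T|=1$. Otherwise, exactly $m\,|\Co(\sigma)\cap T|$ entries of $c_\uparrow(\sigma)$ have first coordinate $y$. This proves the claim.

By the claim, $d(\sigma)$ determines $d_\Co(\sigma)$. It also determines $d_\Bd(\sigma)$: boundary cells are not maximal, so by (ii) and Case~1 their colors determine their types. To obtain $d_\downarrow(\sigma)$, take each entry $d(\delta)$ of $d_\Bd(\sigma)$, remove one copy of $d(\sigma)$ from $d_\Co(\delta)$, and pair the remaining entries with $d(\delta)$. So $d(\sigma)$ determines $d_\downarrow(\sigma)$ and, dually, $d_\uparrow(\sigma)$. Thus $F(d)=d$.

Since $d\sqsubseteq c_0$, \eqref{eq:mono} gives $d\sqsubseteq F^t(c_0)$ for all $t$. Every class of $F^t(c_0)$ is then balanced, and the full test never distinguishes the complexes.
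\end{proof}

\begin{Corollary}
\label{cor:cell}
From any admissible coloring, the full and reduced tests distinguish the same pairs of finite regular cell complexes. For simplicial complexes, it is enough that the initial colors determine ranks.
\end{Corollary}

\begin{proof}
We use three standard facts about regular cell complexes~\cite{bjorner}. Every cell of positive dimension has a boundary cell. Every edge has two vertices. Whenever $\eta\prec\sigma\prec\gamma$, there is a cell $\sigma'\ne\sigma$ with $\eta\prec\sigma'\prec\gamma$. Together these give (i), and the third gives (ii), so Theorem~\ref{thm:weak} applies.

In a simplicial complex, the rank $k$ of $\sigma$ determines $|\Bd(\sigma)|$, and $|P_\uparrow(\sigma)|=(k+1)|\Co(\sigma)|$. So if $c_0$ determines ranks, then $R(c_0)$ is admissible. If the full test distinguishes a pair starting from $c_0$, it also does so from $R(c_0)$, by \eqref{eq:mono}. By Theorem~\ref{thm:weak}, some $R^t(R(c_0))$ then has an unbalanced class.
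\end{proof}

\textbf{Example 2 (Condition (ii) cannot be omitted).} Partition twenty vertices into four $1$-cells of size two and four of size three. Join $1$-cells of equal size in pairs, obtaining two small and two large $2$-cells. Join these in pairs to obtain two $3$-cells: like with like in $\CC_1$, and small with large in $\CC_2$. Let $\prec$ be inclusion between consecutive ranks, and color each cell by $(\rk,|\Bd|,|\Co|)$.

Condition (i) holds and all classes are balanced. There are no lower pairs, and the color of a cell determines its upper multiset. So $R$ fixes this coloring. The full test separates small from large $2$-cells at iteration $1$ and distinguishes the complexes at iteration $2$.

\section{Conclusion}

In this paper, we derived the neighborhood sufficiency theorem of Chen et al.\ from one count and its dual. On covered complexes, the full and reduced CCWL updates are the same map on admissible partitions, so their runs coincide. Coverage is necessary for this equality, although weak coverage already gives the same final verdict and holds for every regular cell complex. We have not determined how many additional iterations the reduced test may need in that setting.

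\end{document}
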